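# The Minimax Confidence Regret of Order-Independent Forecasters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice by forecasters that use all past data but not the order in which they arrived. Exponential weights, follow-the-regularized-leader, and every batch learner refitted on the unordered sample are of this kind. For the standard regret, the restriction costs nothing. We show that with $K$ experts that report confidences in $[0,1]$, it raises the minimax regret from $\sqrt{T\ln K}$ to $T^{K/(K+1)}$, up to a factor $O(K)$. For sleeping experts and $T\ge K^22^K$, it raises it to $\sqrt{2^KT}$, up to a factor $O(\sqrt{\ln K})$. It follows that no memoryless reduction to a standard regret problem achieves the optimal rate. We also show that these forecasters cannot match the second-order bound with excess losses of Gaillard, Stoltz and van Erven, and that they all have linear internal regret.

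## 1. Introduction

We consider prediction with $K\ge2$ experts that report their confidences (Blum and Mansour, 2007). At the start of round $t=1,\dots,T$, the learner sees a nonzero vector $I_t\in[0,1]^K$ and picks a probability vector $p_t$ supported on $\{k:I_{k,t}>0\}$. A loss vector $\ell_t\in[0,1]^K$ is then revealed, and the learner pays $\hat\ell_t=p_t^\top\ell_t$. The *confidence regret* against expert $k$ is
$$
R^{\rm c}_{k,T}=\sum_{t=1}^T I_{k,t}\,r_{k,t},\qquad\text{where } r_{k,t}=\hat\ell_t-\ell_{k,t}.
$$
When all confidences equal $1$, this is the standard regret $R_{k,T}$. Confidences in $\{0,1\}$ give sleeping experts (Freund et al., 1997), which underlie online learning with overlapping groups (Blum and Lykouris, 2020).

**Two kinds of forecasters.** The standard regret can be controlled in two ways. Following Hannan (1957), one computes $p_t$ from the empirical distribution of the past losses. Following Blackwell (1956), one tracks one's own past regrets and corrects them. Both ways give the optimal rate $\sqrt{T\ln K}$.

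For the confidence regret, all the algorithms we know to reach this rate are of the second kind (Blum and Mansour, 2007; Gaillard, Stoltz and van Erven, 2014; Luo and Schapire, 2015). Gaillard et al. organized the analysis around the *excess losses* $-r_{k,t}$. With a single learning rate, their algorithm ML-Prod plays
$$
p_{k,t}\ \propto\ I_{k,t}\prod_{s<t}\bigl(1+\eta I_{k,s}r_{k,s}\bigr),\tag{1}
$$
and guarantees $R^{\rm c}_{k,T}\le2\sqrt{T\ln K}$ for a suitable $\eta$. These weights are symmetric in the past excess losses. They are not symmetric in the past data, because $\hat\ell_s$ depends on what came before round $s$. We ask whether this feedback can be avoided.

Call a forecaster *order-independent* if $p_t$ is a function of $I_t$ and of the multiset $\{(I_s,\ell_s):s<t\}$. The function is arbitrary and may depend on $T$. The class contains:

- exponential weights over any set of policies;
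- follow-the-regularized-leader, with any regularizer chosen from the multiset;
- Bayesian prediction with any exchangeable prior;
- any batch learner refitted on the unordered sample.

**The price of ignoring the order.** We prove that the minimax confidence regret $\mathcal V_T$ of this class satisfies, up to universal constants,
$$
\frac1K\,T^{K/(K+1)}\ \lesssim\ \mathcal V_T\ \lesssim\ T^{K/(K+1)}.\tag{2}
$$
The rate is already $T^{2/3}$ for two experts. For sleeping experts we prove
$$
\min\Bigl\{\sqrt{2^KT},\ \frac TK\Bigr\}\ \lesssim\ \mathcal V_T\ \lesssim\ \sqrt{2^KT\ln K}.\tag{3}
$$
With about $\log_2T$ sleeping experts, every order-independent forecaster therefore has regret $\Omega(T/\ln T)$, whereas (1) has regret $O(\sqrt{T\ln\ln T})$. The upper bounds come from learning separately for each rounded confidence vector. Our main contribution is the lower bounds, which say that this naive method is essentially the best in the class.

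**Earlier work.** Schneider and Vodrahalli (2024) rule out symmetric stationary forecasters with bounded recall. Here recall is perfect, and symmetry is then harmless for the standard regret. Dann et al. (2024) show that some approachability problems, including regret with fixed expert-dependent weights, are not linearly equivalent to a standard regret problem. Their obstruction concerns exact linear equivalence and does not separate rates in $T$.

Our proof drives the forecaster around closed loops. Such loops are used by Soleymani, Farina and Jaillet (2026) and by Barakat et al. (2026) to prove lower bounds for particular algorithms, such as gradient descent. We have to handle arbitrary functions of the sample, and we need a quantitative argument to identify the exponent. We know of no earlier lower bound for this class that exceeds the one valid for all forecasters.

Section 2 gives the upper bounds and Section 3 the lower bounds. Section 4 draws consequences for reductions and for the square loss. Section 5 treats second-order bounds and internal regret in the standard setting.

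## 2. Regret bounds for order-independent forecasters

For a set $\mathcal I$ of confidence vectors, let $\mathcal V_T(\mathcal I)$ be the infimum, over order-independent forecasters, of the supremum of $\max_kR^{\rm c}_{k,T}$ over sequences with $I_t\in\mathcal I$. We write $\mathcal I_{\rm conf}=[0,1]^K\setminus\{0\}$ and $\mathcal I_{\rm sleep}=\{0,1\}^K\setminus\{0\}$.

A sequence can be padded with zero loss vectors. Hence a regret bound for all sequences of length $T$ also holds for shorter ones.

### 2.1 The standard regret

Consider any online game with side information $x_t$, decisions $q_t$, outcomes $z_t$ and a real loss $g(q_t,x_t,z_t)$. Let $S_t$ be the multiset of the first $t$ pairs $(x_s,z_s)$. A *standard guarantee* is an inequality
$$
\sum_{t=1}^Tg(q_t,x_t,z_t)\le\Phi(S_T)\quad\text{for all sequences},\tag{4}
$$
where $\Phi$ is any function of the multiset. The following is a form of the folklore fact that minimax strategies need not remember the order.

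**Proposition 1.** *If a deterministic forecaster satisfies (4), then so does an order-independent one.*

Thus the worst-case bound and the improvement for small losses can be achieved without the order. So can the bound $O\bigl(\sqrt{\ln(KT)\sum_t\ell_{k,t}^2}+\ln(KT)\bigr)$, with which Chen, Luo and Wei (2021) resolved the "impossible tuning" problem.

*Proof.* Let $W(S)$ be the largest cumulative loss of the given forecaster over the orderings of $S$. For each $S$, fix an ordering that attains it. In round $t$, play what the given forecaster would play on $x_t$ after the chosen ordering of $S_{t-1}$. Appending $(x_t,z_t)$ gives an ordering of $S_t$, so $g(q_t,x_t,z_t)\le W(S_t)-W(S_{t-1})$. The sum is at most $W(S_T)\le\Phi(S_T)$. ∎

The argument fails for the confidence regret because the worst ordering depends on the expert $k$.

### 2.2 The confidence regret

One can still treat $I_t$ as a covariate and discretize it. This is a standard device (Hazan and Megiddo, 2007), which Blum and Lykouris (2020) apply to intersections of groups.

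> **Algorithm 1.** Exponential weights by cells
>
> *Parameters:* a rate $\eta>0$, and a map sending each $I$ to a scale $m\in(0,1]$ and a cell $J\in[0,1]^K$ with the same support as $I$.
>
> *For* each round $t$:
> 1. compute $(m_t,J_t)$ from $I_t$;
> 2. on the support of $J_t$, play $p_{k,t}\propto\exp\bigl(-\eta\sum_{s<t:\,J_s=J_t}m_s\ell_{k,s}\bigr)$.

**Theorem 2.** *Suppose that there are at most $N$ cells and that $\|I-mJ\|_\infty\le\delta$ for all $I\in\mathcal I$. Algorithm 1 is order-independent, and with $\eta=\sqrt{8N\ln K/T}$ it ensures*
$$
\max_kR^{\rm c}_{k,T}\le\sqrt{NT(\ln K)/2}+\delta T.
$$

*Proof.* Suppose cell $J$ occurs $T_J$ times and $J_k>0$. The usual bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
$$
\sum_{t:\,J_t=J}m_tr_{k,t}\le\frac{\ln K}\eta+\frac{\eta T_J}8.
$$
Multiply by $J_k\le1$ and sum over cells. Replacing $m_tJ_{k,t}$ by $I_{k,t}$ costs at most $\delta$ per round. ∎

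## 3. A matching lower bound

Call a sequence *binary* if in each round there is a label $y_t\in\{-1,1\}$ such that
$$
\ell_{1,t}=\frac{1-y_t}2,\qquad\ell_{k,t}=\frac{1+y_t}2\quad(k\ge2).
$$
In words, expert $1$ always predicts $+1$ and the others always predict $-1$. Throughout, $c=1/6000$.

**Theorem 3.** *Let $M\ge1$ be an integer. Let $\mathcal I$ be any set of $n$ vectors in $\{0,1/M,\dots,1\}^K$, each with first coordinate $1$ and second coordinate at least $1/2$. For every order-independent forecaster, there is a binary sequence of length $t\le T$, with confidences in $\mathcal I$, on which*
$$
\max_kR^{\rm c}_{k,t}\ \ge\ c\,\min\Bigl\{\sqrt{nT},\ \frac T{KM}\Bigr\}.
$$

Once $T\ge nK^2M^2$, the forecaster therefore pays for $n$ separate learning problems, even if the $n$ vectors are very close to each other. Choosing $M$ gives (2) and (3); the calculation is in Section A.2.

**Corollary 4.** *For all $K\ge2$ and $T\ge1$,*
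$$
\frac c{2K}\,T^{K/(K+1)}\le\mathcal V_T(\mathcal I_{\rm conf})\le8\,T^{K/(K+1)},
$$
$$
\frac c2\min\Bigl\{\sqrt{2^KT},\frac TK\Bigr\}\le\mathcal V_T(\mathcal I_{\rm sleep})\le\sqrt{2^{K-1}T\ln K}.
$$
*The lower bounds hold on binary sequences of length at most $T$.*

The regret is affine in the weights. So the lower bounds extend to the expected regret of any randomized forecaster whose mean weights are order-independent, such as follow-the-perturbed-leader. By padding, they also apply with horizon $T'$ to a forecaster that ignores the order only within a fixed window of $T'$ consecutive rounds. This covers the doubling trick.

We leave open the factor $K$ in (2). In particular, for $K\gg\ln T$ our results only place the minimax regret between $T/\ln T$ and $T$.

The proof goes as follows. The adversary runs one stream of labels per confidence vector and steers the vector $L$ of their expected sums. After smoothing, the forecaster becomes a vector field in $L$, and each confidence regret becomes a line integral. A loop can be run many times in either direction, so all $K$ integrals nearly vanish on loops (Section 3.1). We then deform a constant vector $L$, which the forecaster must exploit, into a vector of random signs, which it cannot exploit. The $K$ loop conditions force it to perform almost equally on both (Section 3.2).

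### 3.1 From forecasters to vector fields

Let $X$ be a set with $n$ elements. A *sample* is a finite multiset of pairs $(x,y)\in X\times\{-1,1\}$. A *rule* is a function $\rho(S,x)\in[-1,1]$ of a sample and a point. It has *budget $B$* if
$$
\sum_{s=1}^ty_s\,\rho(S_{s-1},x_s)\le B
$$
for all $t\le T$ and all sequences of pairs, where $S_{s-1}$ is the sample formed by the first $s-1$ pairs.

Fix $B$ with $1/4\le B\le T/120$, and set
$$
\tau_0=\frac T{4n},\qquad a=\frac{30B}n,\qquad\varepsilon=\frac{128B}T.\tag{5}
$$
Then $a\le\tau_0$, $a/\tau_0\le\varepsilon$, and $2B+na=\varepsilon n\tau_0$.

For $L\in\mathbb R^X$ with $\|L\|_\infty\le\tau$, let $P_{\tau,L}$ be the law of a sample in which the multiplicities of the pairs $(x,y)$ are independent Poisson variables with means $(\tau+yL(x))/2$. Define
$$
\rho_\tau(L,x)=\mathbb E_{S\sim P_{\tau,L}}\,\rho(S,x),\qquad
\bar\rho(L,x)=\frac1{\tau_0}\int_{\tau_0}^{2\tau_0}\rho_\tau(L,x)\,d\tau .
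$$
The map $\rho\mapsto\bar\rho$ is linear and commutes with multiplication by functions of $x$.

All curves below are continuous and piecewise linear. For a curve $\gamma$ in $[-a,a]^X$, let $|\gamma|$ be its length in the supremum norm, and let
$$
\int_\gamma\bar\rho=\int\sum_{x\in X}\bar\rho(\gamma_s,x)\,\dot\gamma_s(x)\,ds .
$$
We write $[0,v]$ for the segment from $0$ to $v$.

**Lemma 5.** *Let $\rho$ have budget $B$.*

*(i) For every closed curve $\gamma$ in $[-a,a]^X$, we have $\bigl|\int_\gamma\bar\rho\bigr|\le\varepsilon n|\gamma|$.*

*(ii) For every $v\in[-a,a]^X$, we have $\int_{[0,v]}\bar\rho\le(1/15+\varepsilon)\,na$.*

*Proof.* Let $(L_\tau)_{0\le\tau\le\tau_1}$ be a curve with $\tau_1\le2\tau_0$, $L_0=0$ and $\|\dot L_\tau\|_\infty\le1$. Let the pairs $(x,y)$ arrive according to independent Poisson processes with intensities $(1+y\dot L_\tau(x))/2$. The sample at time $\tau$ has law $P_{\tau,L_\tau}$, whatever route the curve took to reach $L_\tau$.

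Consider the sum of $y\,\rho(S,x)$ over all arrivals, where $S$ is the sample just before the arrival. By the compensation formula for Poisson processes, its expectation is the left side of (6) below.

The sum is at most $B+(N-T)_+$, where the number $N$ of arrivals is Poisson with mean $\mu=n\tau_1\le T/2$. Since $(N-T)_+\le(N-\mu)^2/(4(T-\mu))$, we have $\mathbb E(N-T)_+\le1/4\le B$. Therefore
$$
\int_0^{\tau_1}\sum_x\rho_\tau(L_\tau,x)\,\dot L_\tau(x)\,d\tau\le2B.\tag{6}
$$

(i) Assume $|\gamma|>0$. Parametrize $\gamma$ by arc length, extend it periodically, and draw $U$ uniformly from $[0,|\gamma|]$. Apply (6) to
$$
L_\tau=\frac\tau{\tau_0}\,\gamma_U\quad(0\le\tau\le\tau_0),\qquad L_\tau=\gamma_{U+\tau-\tau_0}\quad(\tau_0\le\tau\le2\tau_0).
$$
The first phase contributes at least $-na$. At each time of the second phase, the position along the loop is uniform. The mean contribution of that phase is thus $(\tau_0/|\gamma|)\int_\gamma\bar\rho$. This gives
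$$
\int_\gamma\bar\rho\le\frac{(2B+na)|\gamma|}{\tau_0}=\varepsilon n|\gamma|.
$$
Reversing $\gamma$ gives the bound on the absolute value.

(ii) For $\sigma\in[\tau_0,2\tau_0-a]$, let the curve stay at $0$ until time $\sigma$ and then travel to $v$ in time $a$. By (6),
$$
\int_0^a\sum_x\rho_{\sigma+s}(sv/a,x)\,\frac{v(x)}a\,ds\le2B.
$$
Integrate over $\sigma$. For each $s$, the time $\sigma+s$ covers $[\tau_0,2\tau_0]$ except for a set of measure $a$, and the integrand is at most $n$ in absolute value. Hence $\tau_0\int_{[0,v]}\bar\rho\le2B\tau_0+na^2$. Conclude with $2B=na/15$ and $a/\tau_0\le\varepsilon$. ∎

The Poisson noise also hides the sign of any one coordinate. The next lemma is proved in Section A.1.

**Lemma 6.** *Let $\pi$ be a rule with values in $[0,1]$. If $L,L'\in[-a,a]^X$ differ only in the sign of coordinate $x$, then*
$$
|\bar\pi(L,x)-\bar\pi(L',x)|\le\kappa,\qquad\text{where }\kappa=\frac{85B}{\sqrt{nT}}.
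$$

### 3.2 Proof of Theorem 3

Let $X=M\mathcal I\subseteq\{0,\dots,M\}^K$, so that a point $x$ stands for the confidence vector $x/M$. On binary sequences, the total weight that the forecaster gives to experts $2,\dots,K$ is a function $\pi(S,x)\in[0,1]$ of the past sample and the current point. Set $\pi=0$ on samples of size at least $T$.

We have $I_{k,t}r_{k,t}=y_t\rho^k(S_{t-1},x_t)$, where
$$
\rho^1=\pi,\qquad\rho^k=\frac{x_k}M(\pi-1)\quad(k\ge2).
$$
Let $B$ be the largest confidence regret over all experts and all binary sequences of length at most $T$. Every $\rho^k$ has budget $B$. The first round alone gives $B\ge\max\{\pi,(1-\pi)/2\}\ge1/3$. If $B>T/120$, the theorem holds, so we may use the parameters (5).

A field that does not depend on $L$ has zero integral along closed curves. Since $x_1=M$, Lemma 5(i) gives, for every $k$ and every closed curve $\gamma$,
$$
\Bigl|\int_\gamma x_k\bar\pi\Bigr|\le M\varepsilon n|\gamma|.\tag{7}
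$$

Write $G(v)=\int_{[0,v]}\bar\pi$. Draw independent uniform signs $\xi(z)$ indexed by $z\in(\mathbb Z/(M+1)\mathbb Z)^K$. Independently, draw $U$ uniformly from $[0,1)$. Let $\theta(v)=2\,{\rm dist}(v,\mathbb Z)$ and $b=a\theta(U)$, so that $\mathbb Eb=a/2$. Define $A,A'\in[-a,a]^X$ by
$$
A(x)=b\,\xi(0),\qquad A'(x)=b\,\xi(x).
$$

**Step 1: the constant vector.** Let $\beta=(1/15+\varepsilon)na$. Lemma 5(ii) for $\rho^1$ gives $G(b\mathbf 1)\le\beta$. For $\rho^2$, using $x_2/M\ge1/2$ and $\bar\pi\le1$, it gives
$$
\beta\ \ge\ \frac b2\int_0^1\sum_x\bigl(1-\bar\pi(-sb\mathbf 1,x)\bigr)\,ds=\frac{nb+G(-b\mathbf 1)}2 .
$$
Averaging over $\xi(0)$ and $U$,
$$
\mathbb E\,G(A)\le\frac32\beta-\frac{na}4=\Bigl(-\frac3{20}+\frac32\varepsilon\Bigr)na.\tag{8}
$$

**Step 2: the vector of random signs.** The signs $\xi(x)$, $x\in X$, are independent. Conditionally on $U$ and on all signs other than $\xi(x)$, Lemma 6 shows that the mean of $\xi(x)\bar\pi(sA',x)$ is at least $-\kappa/2$. Multiply by $b$, sum over $x$ and integrate over $s\in[0,1]$ to get
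$$
\mathbb E\,G(A')\ge-\frac\kappa4\,na.\tag{9}
$$

**Step 3: a curve from $A$ to $A'$.** For $k=1,\dots,K$, $\lambda\in[0,1]$ and $u\in\mathbb R$, let
$$
L^k_{\lambda,u}(x)=a\,\theta(\lambda x_k+u)\ \xi\bigl(x_1,\dots,x_{k-1},\lfloor\lambda x_k+u\rfloor,0,\dots,0\bigr).
$$
The function $\theta$ vanishes at the integers. As a function of $\lambda x_k+u$, the right side is therefore continuous and piecewise linear. Its slopes are $\pm2a$, and it is $(M+1)$-periodic.

Because $0\le U<1$ and the $x_k$ are integers,
$$
L^1_{0,U}=A,\qquad L^k_{1,U}=L^{k+1}_{0,U}\quad(k<K),\qquad L^K_{1,U}=A'.
$$
So the curves $\Gamma_k:\lambda\mapsto L^k_{\lambda,U}$ join into one curve from $A$ to $A'$. Each has length at most $2aM$. Close this curve with the segments from $A'$ to $0$ and from $0$ to $A$. Lemma 5(i) for $\rho^1=\pi$ gives
$$
G(A')-G(A)\le\sum_{k=1}^K\int_{\Gamma_k}\bar\pi+2(KM+1)\,\varepsilon na.\tag{10}
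$$

**Step 4: a dilation is a weighted translation.** For almost all $(\lambda,u)$,
$$
\partial_\lambda L^k_{\lambda,u}(x)=x_k\,\partial_uL^k_{\lambda,u}(x).
$$
The factor $x_k$ is $M$ times the confidence of expert $k$, which is what brings (7) into play. By Fubini's theorem,
$$
\mathbb E\int_{\Gamma_k}\bar\pi=\int_0^1\!\!\int_0^1h(\lambda,u)\,du\,d\lambda,\qquad
h(\lambda,u)=\mathbb E_\xi\sum_xx_k\,\bar\pi(L^k_{\lambda,u},x)\,\partial_uL^k_{\lambda,u}(x).
$$
Replacing $u$ by $u+1$ amounts to shifting the array $\xi$ in its $k$-th index, which preserves its law. Hence $h$ is $1$-periodic in $u$.

For fixed $\xi$ and $\lambda$, the curve $\gamma:u\mapsto L^k_{\lambda,u}$, with $0\le u\le M+1$, is closed and has length $2a(M+1)$. By (7),
$$
\int_0^1h(\lambda,u)\,du=\frac1{M+1}\,\mathbb E_\xi\int_\gamma x_k\bar\pi\ \le\ 2M\varepsilon na.\tag{11}
$$

**Step 5: conclusion.** Take expectations in (10), substitute (8), (9) and (11), and divide by $na$:
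$$
\frac3{20}\le\frac\kappa4+\Bigl(4KM+\frac72\Bigr)\varepsilon\le\frac{22B}{\sqrt{nT}}+\frac{768\,KMB}T.
$$
The second inequality uses $KM\ge2$. The right side is at most $790B/\min\{\sqrt{nT},T/(KM)\}$, and $3/(20\cdot790)>c$. ∎

## 4. First applications: reductions and convex aggregation

**Reductions to the standard setting.** The generic reduction of Gaillard et al. (2014, Section 4) feeds a standard algorithm the losses $I_{k,t}\ell_{k,t}+(1-I_{k,t})\hat\ell_t$. These depend on the algorithm's own output. One might hope to remove this circularity by enlarging the set of experts, or by designing a surrogate loss.

A *memoryless reduction* consists of a game as in Section 2.1, an achievable standard guarantee (4) for it, and three fixed maps
$$
I_t\mapsto x_t,\qquad(q_t,I_t)\mapsto p_t,\qquad(I_t,\ell_t)\mapsto z_t .
$$
The game may be infinite-dimensional and the maps need not be linear. The reduction *yields regret $B$* if it turns every forecaster satisfying (4) into one with confidence regret at most $B$ on $\mathcal I$.

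**Corollary 7.** *If a memoryless reduction yields regret $B$, then $B\ge\mathcal V_T(\mathcal I)$. In particular, $B$ obeys the lower bounds of Corollary 4.*

*Proof.* By Proposition 1, some order-independent forecaster satisfies (4). Its image under the reduction is order-independent. ∎

**The square loss.** Now let each expert also announce a forecast $z_{k,t}\in[-1,1]$. The learner predicts $\hat y_t=\sum_kp_{k,t}z_{k,t}$ and then observes $y_t\in[-1,1]$. The confidence regret is
$$
\sum_tI_{k,t}\bigl((\hat y_t-y_t)^2-(z_{k,t}-y_t)^2\bigr).
$$

With feedback, this regret is bounded in $T$. Run (1) with $\eta=1/16$ on the linearized regrets $\tilde r_{k,t}=2(\hat y_t-y_t)(\hat y_t-z_{k,t})$. Theorem 1 of Gaillard et al. and their reduction give
$$
\sum_tI_{k,t}\tilde r_{k,t}\le16\ln K+\frac1{16}\sum_tI_{k,t}^2\tilde r_{k,t}^2 .
$$
The difference of square losses equals $\tilde r_{k,t}-(\hat y_t-z_{k,t})^2$, which is at most $\tilde r_{k,t}-\tilde r_{k,t}^2/16$. So the confidence regret is at most $16\ln K$.

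An order-independent forecaster may now use the current confidences and forecasts, together with the multiset of past rounds.

**Corollary 8.** *Under the square loss, the worst-case confidence regret of every order-independent forecaster is at least $c^2K^{-2}T^{(K-1)/(K+1)}$ on $\mathcal I_{\rm conf}$, and at least $c^2\min\{2^K,T/K^2\}$ on $\mathcal I_{\rm sleep}$.*

For two experts, constant regret thus becomes $\Omega(T^{1/3})$. For sleeping experts and large $T$, the bound is tight up to a factor $O(\ln K)$, because exponential weights on each confidence vector give $O(2^K\ln K)$.

*Proof.* Let $R$ be the relevant lower bound of Corollary 4, and let $b=2R/T\le1$. Let expert $1$ forecast $b$ and the others $-b$, and take $y_t\in\{-1,1\}$. The learner's weights define an order-independent forecaster for binary sequences, with instantaneous regrets $r_{k,t}$. We have
$$
(\hat y_t-y_t)^2-(z_{k,t}-y_t)^2=4b\,r_{k,t}+\hat y_t^2-b^2\ge4b\,r_{k,t}-b^2.
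$$
By Corollary 4, some sequence gives square-loss regret at least $4bR-b^2T=4R^2/T$. Pad it to length $T$ with rounds in which all forecasts agree. ∎

## 5. Other lower bounds in the standard setting

From now on all confidences equal $1$. We consider two guarantees that involve the learner's own weights, and so are not of the form (4).

### 5.1 Second-order bounds with excess losses

Gaillard et al. (2014, Corollary 4) prove that their algorithm Adapt-ML-Prod satisfies
$$
R_{k,T}\le\sqrt{C\sum_{t=1}^Tr_{k,t}^2}+C\qquad\text{for all $k$ and all loss sequences},\tag{12}
$$
with $C=O\bigl(\ln K+(\ln\ln T)^2\bigr)$. Without the order, the dependence on $K$ is exponentially worse as soon as $T\ge K^3$.

**Theorem 9.** *If a deterministic order-independent forecaster satisfies (12), then $C\ge\min\{K,T^{1/3}\}/576$.*

*Proof.* In the first round some expert has weight at most $1/2$. Give it loss $0$ and the others loss $1$. Then (12) forces $C\ge1/4$. We may also assume $C\le T$.

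Let $u_k=(k-1)/(K-1)$. For a label $y_t\in\{-1,1\}$, set $\ell_{k,t}=u_k$ if $y_t=-1$, and $\ell_{k,t}=1-u_k$ otherwise. With $f_t=\sum_kp_{k,t}u_k$, we have $r_{k,t}=y_t(u_k-f_t)$. By order-independence, $f_t$ is a function of $t$ and of $Z_{t-1}=\sum_{s<t}y_s$.

For $v\in[1/4,3/4]$, consider the sequence in which $y_t=1$ if and only if $f_t\le v$. Let $D_t=\sum_{s\le t}|v-f_s|$. Then $r_{k,t}=|v-f_t|+(u_k-v)y_t$. By (12), the triangle inequality and $|v-f_s|\le1$,
$$
D_t+(u_k-v)Z_t\le\sqrt{CD_t}+|u_k-v|\sqrt{CT}+C.
$$
Since $\sqrt{CD_t}\le(C+D_t)/2$, we obtain, for all $k$ and all $t\le T$,
$$
\tfrac12D_t+(u_k-v)Z_t\le\tfrac32C+|u_k-v|\sqrt{CT}.
$$
We use this twice, each time choosing $k$ so that $(u_k-v)Z_t\ge0$. Taking $u_k$ adjacent to $v$, and then taking $u_k\in\{0,1\}$, gives
$$
D_T\le D:=3C+\frac{4\sqrt{CT}}K,\qquad|Z_t|\le H:=6C+\sqrt{CT}.
$$

Fix $t$ and let $v$ vary. The integer $Z_{t-1}$ has a fixed parity, so $f_t$ takes at most $H+1$ values. The set of $v$ within distance $s$ of these values has measure at most $2s(H+1)$. Thus
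$$
\int_{1/4}^{3/4}|v-f_t|\,dv\ge\int_0^\infty\Bigl(\frac12-2s(H+1)\Bigr)_+ds=\frac1{16(H+1)}.
$$
Summing over $t$ gives $T\le8D(H+1)$. Since $1/4\le C\le T$, we have $H+1\le9\sqrt{CT}$, and so
$$
T\le216\,C^{3/2}\sqrt T+288\,CT/K.
$$
One of the two terms is at least $T/2$, which proves the claim. ∎

**Remark 10.** The argument also applies to the improvement for small excess losses, $R_{k,T}\le\sqrt{C\sum_t(-r_{k,t})_+}+C$. On the sequences above, $(-r_{k,t})_+\le|u_k-v|$. We may therefore take $D=C+\sqrt{2CT/K}$ and $H=4C+2\sqrt{CT}$, which gives $C=\Omega(\min\{\sqrt K,T^{1/3}\})$.

### 5.2 Internal regret

The internal regret is $\max_{i,j}\sum_tp_{i,t}(\ell_{i,t}-\ell_{j,t})$. It can be kept at $O(\sqrt{T\ln K})$ (Cesa-Bianchi and Lugosi, 2006, Chapter 4). It is known to be linear in the worst case for exponential weights (Stoltz and Lugosi, 2005) and for mean-based algorithms (Deng, Schneider and Sivan, 2019). Lemma 5 shows that order-independence alone forces this.

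**Theorem 11.** *With three experts, every order-independent forecaster has worst-case internal regret at least $T/60000$.*

*Proof.* Let $B$ be the worst-case internal regret. The first round gives $B\ge1/3$, and we may assume $B\le T/120$.

Take $X=\{2,3\}$, so $n=2$. Let the pair $(x,y)$ give loss $(1-y)/2$ to expert $x$ and loss $1/2$ to the other two. The weights are a function $p(S)$ of the sample, which we take to be uniform on samples of size at least $T$. The rules
$$
\rho^{ij}(S,x)=\tfrac12\,p_i(S)\bigl(\mathbf 1_{x=j}-\mathbf 1_{x=i}\bigr)
$$
all have budget $B$.

In the coordinates $(L(2),L(3))$, consider the two triangles with vertices $(0,0)$, $(\pm a,0)$ and $(0,a)$. Let $m_\pm$, $m'_\pm$ and $m_0$ be the averages of $\bar p_2$ over their horizontal sides, their slanted sides and their common vertical side.

Each triangle has length $3a$. Moreover, $\bar p_2\,dL(2)=-2\bar\rho^{21}$ and $\bar p_2\,dL(3)=2(\bar\rho^{23}-\bar\rho^{21})$. Lemma 5(i) therefore gives
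$$
|m_\pm-m'_\pm|\le12\varepsilon,\qquad|m'_\pm-m_0|\le24\varepsilon,
$$
and hence $m_+-m_-\le72\varepsilon$.

Next apply Lemma 5(ii) to $\rho^{12}$ and $\rho^{32}$ with $v=(a,0)$, and to $\rho^{21}$ with $v=(-a,0)$. This gives
$$
1-m_+\le8(1/15+\varepsilon),\qquad m_-\le4(1/15+\varepsilon).
$$
So $m_+-m_-\ge1/5-12\varepsilon$. It follows that $128B/T=\varepsilon\ge1/420$. ∎

## References

A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. In *ITCS*, 2020.

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

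N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. In *COLT*, 2021.

C. Dann, Y. Mansour, M. Mohri, J. Schneider and B. Sivan. Rate-preserving reductions for Blackwell approachability. arXiv:2406.07585, 2024.

Y. Deng, J. Schneider and B. Sivan. Strategizing against no-regret learners. In *NeurIPS*, 2019.

Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014. arXiv:1402.2044.

J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3, 1957.

E. Hazan and N. Megiddo. Online learning with prior knowledge. In *COLT*, 2007.

H. Luo and R. Schapire. Achieving all with no parameters: AdaNormalHedge. In *COLT*, 2015.

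J. Schneider and K. Vodrahalli. Online learning with bounded recall. In *ICML*, 2024.

A. Soleymani, G. Farina and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. *Machine Learning*, 59, 2005.

## Appendix A. Omitted proofs

### A.1 Proof of Lemma 6

Fix $\tau\in[\tau_0,2\tau_0]$. The laws $P_{\tau,L}$ and $P_{\tau,L'}$ differ by an exchange of the two Poisson means $\mu_\pm=(\tau\pm L(x))/2$.

The Hellinger affinity of two Poisson laws with means $\mu$ and $\nu$ is $\exp\bigl(-(\sqrt\mu-\sqrt\nu)^2/2\bigr)$. The affinity of the two sample laws is therefore
$$
\alpha=\exp\bigl(-(\sqrt{\mu_+}-\sqrt{\mu_-})^2\bigr)\ge\exp\bigl(-L(x)^2/\tau\bigr).
$$
Their total variation distance is at most
$$
\sqrt{1-\alpha^2}\le a\sqrt{2/\tau_0}=\frac{30\sqrt8\,B}{\sqrt{nT}}\le\kappa.
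$$
Since $\pi$ takes values in $[0,1]$, we get $|\pi_\tau(L,x)-\pi_\tau(L',x)|\le\kappa$. Average over $\tau$. ∎

### A.2 Proof of Corollary 4

*Sleeping experts.* For the upper bound, use Theorem 2 with $m=1$, $J=I$, $N=2^K$ and $\delta=0$. For the lower bound, use Theorem 3 with $M=1$ and the $2^{K-2}$ vectors in which experts $1$ and $2$ are both awake.

*General confidences, lower bound.* Let $M=\lceil T^{1/(K+1)}\rceil\le2T^{1/(K+1)}$, and let $\mathcal I$ consist of all the grid vectors allowed in Theorem 3. Then $n\ge M^{K-1}/2$. Both $\sqrt{nT}$ and $T/(KM)$ are at least $T^{K/(K+1)}/(2K)$.

*General confidences, upper bound.* Let $h=(T/K^2)^{1/(K+1)}$. Since $K^2\le2^{K+1}$, it suffices to prove a regret bound of $4T/h$. If $h<3$, the trivial bound $T$ is enough.

Otherwise let $M=\lfloor h\rfloor-1\ge h/3$, and run Algorithm 1 with
$$
m=\max_kI_k,\qquad J_k=\frac{\lceil MI_k/m\rceil}M .
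$$
We may take $\delta=1/M\le3/h$. Every cell has a coordinate equal to $1$, so there are at most $K(M+1)^{K-1}\le Kh^{K-1}$ cells. Theorem 2 bounds the regret by
$$
\sqrt{K^2h^{K-1}T}+\frac{3T}h=\frac{4T}h.\qquad∎
$$
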